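# On the Highest Order of Stochastic Gradient MCMC Integrators

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence bounds of Chen, Ding and Carin for stochastic gradient MCMC (SG-MCMC) improve with the order $K$ of the integrator, but their best integrator has $K=2$. We determine how high the order can be. Consider any randomized one-step integrator for 1st- or 2nd-order Langevin dynamics in $\mathbb R^d$ that evaluates gradients at $s$ positions, on a minibatch of $m$ separately accessible blocks. Up to absolute constant factors, the best possible weak order is $\min\{m,w_d(s)\}$, where $w_d(s)$ is the total degree of the first $s$ nonconstant monomials in $d$ variables. In fixed dimension $w_d(s)\asymp s^{1+1/d}$. Order $K$ therefore takes $\Theta(K^{d/(d+1)})$ positions, whereas Runge–Kutta and splitting schemes need linearly many. For the 2nd-order dynamics, the best order is exactly $\min\{m,s(s+2)\}$ when $d=1$ or $s=1$. In particular, one minibatch gradient per iteration, accumulated in three parts, gives order three and a mean square error (MSE) of $O(L^{-6/7})$ after $L$ iterations. Order four is impossible at that cost.

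## 1 Introduction

Many samplers for large Bayesian models simulate a diffusion whose equilibrium yields the posterior $\rho\propto e^{-U}$ on $\mathbb R^d$. Stochastic gradient Langevin dynamics (SGLD) [2] and stochastic gradient Hamiltonian Monte Carlo (SGHMC) [3] use, respectively, the 1st- and 2nd-order Langevin dynamics
$$d\theta=-\nabla U\,dt+\sqrt2\,dW,\qquad\qquad d\theta=p\,dt,\quad dp=-(Dp+\nabla U)\,dt+\sqrt{2D}\,dW .$$
A step of length $h$ sees the gradient at a few positions only, and on part of the data only.

Chen, Ding and Carin [1] state an MSE of $L^{-2K/(2K+1)}$ for a $K$th-order integrator. They give a splitting scheme with $K=2$ that uses one gradient per step, and they note that higher orders would approach the usual Monte Carlo rate. This leaves open which orders a given budget can buy.

Subsequent work has concentrated on particular classes of schemes. The number of evaluations has been optimized within stochastic Runge–Kutta methods [4], and two gradients per step give strong order three for the 2nd-order dynamics [5]. Independent minibatches are known to cause a first-order bias [6,7], which a noise correction can reduce to second order [6,8]. Explicit Runge–Kutta and splitting schemes also obey a simple ceiling. When $\nabla U=g+H\theta$, their output after $s$ stages has degree at most $s$ in $(g,H)$. It therefore misses the term $H^sg$, which limits the order to $s$ for the 1st-order dynamics and to $2s$ for the 2nd-order dynamics.

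This paper allows arbitrary one-step algorithms. Its contributions are: *i)* order barriers for all such algorithms in every dimension, based on an exponential tilt that turns the dynamics into a Feynman–Kac formula; *ii)* integrators that match the barriers up to absolute constants, and exactly in two cases; *iii)* bias and MSE bounds of the form in [1] for these integrators. To our knowledge, neither an order superlinear in $s$ nor a matching barrier was previously known.

Several ingredients are borrowed. The minibatch barrier is Halmos's degree argument [9]. The gradient barriers use Sylvester's Hankel determinants and null functions of the kind used in tomography [10]. Lemma 5 follows the combinatorial approach to secant varieties [11]. Correcting a Gaussian proposal with unbiased estimates is the idea behind [12,13], and Theorem 4 uses the Poisson-equation method of [14].

## 2 Preliminaries & Two Budgets of an Integrator

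Write $U=N^{-1}\sum_{j=1}^NU_j$, where $U_j$ is the rescaled negative log-posterior of the $j$th block of data. The state is $x=\theta$ or $x=(\theta,p)$, the drift is $F$, and the generator is
$$\mathcal L=\Delta-\nabla U\cdot\nabla\qquad\text{or}\qquad \mathcal L=p\cdot\nabla_\theta-(Dp+\nabla U)\cdot\nabla_p+D\Delta_p .$$
In formulas covering both dynamics, take $D=1$ and $p=0$ for the first.

**Assumption 1.** Each $U_j$ is smooth and $|\nabla U_j(0)|\le M_1$. For each $k\ge2$, its partial derivatives of order $k$ are bounded by $M_k$.

A *test function* is a smooth function whose derivatives all grow at most polynomially. We write $O(h^k)$ for a quantity bounded by $C(1+|x|)^Ch^k$ for small $h$. The constant and the range of $h$ may depend on the test function, the integrator, $d$, $D$, $N$ and $(M_k)$, but not otherwise on the model. Iterating Dynkin's formula gives
$$e^{h\mathcal L}f=\sum_{j=0}^k\frac{h^j}{j!}\mathcal L^jf+O(h^{k+1}).\tag{1}$$

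**Definition 1.** An *$(s,m)$-integrator* is a measurable randomized algorithm that receives $(x,h)$, adaptively requests values $\nabla U_j(y)$, and returns the next state. Its requests involve at most $s$ distinct positions $y$ and at most $m$ distinct indices $j$. We allow $m=\infty$. The expected value of $f$ at its output is $P_hf(x)$.

**Definition 2.** The integrator has *order $K$* if $P_hf=e^{h\mathcal L}f+O(h^{K+1})$ for every test function and every model satisfying Assumption 1. The highest order of an $(s,m)$-integrator is denoted by $K^*$.

A method that sees only the average gradient of its minibatch has $m=1$, with the $U_j$ being the minibatch potentials. Accumulating an i.i.d. minibatch in $m$ parts requires no additional per-example gradients.

Definition 2 compares with the full-data generator. In [1], an SG-MCMC integrator is instead compared with the generator of the current minibatch, and that does not suffice for an $O(h^K)$ bias. For example, integrate the 1st-order dynamics exactly, choosing between $U_\pm=(\theta\pm1)^2/2$ independently at each step. The stationary variance is $1+\tanh(h/2)$ instead of $1$. This is the known first-order effect mentioned above.

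## 3 Order Analysis

List the multi-indices in $\mathbb N^d$ by nondecreasing length as $\alpha(0)=0,\alpha(1),\alpha(2),\dots$, and put
$$w_d(s)=\sum_{i=1}^s|\alpha(i)| .$$
Thus $w_d(s)=s$ for $s\le d$. For fixed $d$ and $s\to\infty$,
$$w_d(s)\sim\tfrac{d}{d+1}(d!)^{1/d}\,s^{1+1/d}.$$

### 3.1 Order barriers

**Theorem 1.** For all $s,m,d$:

- (a) $K^*\le m$ for both dynamics.
- (b) $K^*\le 4s+1+2w_d(2s)$ for the 1st-order dynamics, and $K^*\le 4s+1+6w_d(2s)$ for the 2nd-order dynamics.
- (c) $K^*\le s(s+2)$ for the 2nd-order dynamics.

Each bound already holds for strongly log-concave posteriors and compactly supported test functions.

The proof is in Appendix A. Bound (b) remains valid when a request also returns $U_j(y)$. If requests return all derivatives up to order $q$, the same proof applies with $2s$ replaced by $s\binom{d+q}{d}$. In fixed dimension, access to Hessians therefore cannot change the exponent $1+1/d$.

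### 3.2 Attainable orders

**Theorem 2.** An $(s,m)$-integrator of order $K\ge1$ exists if $K\le m$ and one of the following holds:

- (a) the dynamics is 1st-order and $2K-1\le w_d(s)$;
- (b) the dynamics is 2nd-order and $K\le w_d(s)$;
- (c) the dynamics is 2nd-order, $K\le s(s+2)$, and $d=1$ or $s=1$.

The integrator is given in Section 4 and analyzed in Appendix C. Combining the two theorems gives the main result.

**Corollary 3.** For both dynamics and all $s,m,d$,
$$\min\{m,\ w_d(s)/2\}\ \le\ K^*\ \le\ \min\{m,\ 29\,w_d(s)\}.$$
For the 2nd-order dynamics with $d=1$ or $s=1$, we have $K^*=\min\{m,s(s+2)\}$.

*Proof.* The number of multi-indices of length exactly $j$ is nondecreasing in $j$. Hence $|\alpha(2i)|\le2|\alpha(i)|$, and so $w_d(2s)\le4w_d(s)$. Also $s\le w_d(s)$. Now apply Theorems 1 and 2. ∎

### 3.3 Finite-time error analysis

For a test function $\phi$, let $\bar\phi$ be its equilibrium mean and let $\hat\phi=L^{-1}\sum_{l=1}^L\phi(X_l)$ be its average along the chain, started at a fixed point. We make assumptions of the same kind as [1].

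**Assumption 2.** The equation $\mathcal L\psi=\phi-\bar\phi$ has a solution that is a test function. There is a function $\mathcal V\asymp1+|x|^2$ with bounded Hessian such that $F\cdot\nabla\mathcal V\le-a\mathcal V+b$ for some $a,b>0$.

**Theorem 4.** Under Assumptions 1 and 2, for small $h$ and $Lh\ge1$, the integrators of Theorem 2 satisfy
$$|\mathbb E\hat\phi-\bar\phi|\le C\Big(\frac1{Lh}+h^K\Big),\qquad \mathbb E(\hat\phi-\bar\phi)^2\le C\Big(\frac1{Lh}+h^{2K}\Big).$$

Take the 2nd-order dynamics with $s=1$ and $m=3$. Then $K=3$, and optimizing $h$ in each bound gives bias $O(L^{-3/4})$ and MSE $O(L^{-6/7})$. The rates stated in [1] at the same gradient cost are $L^{-2/3}$ and $L^{-4/5}$.

## 4 Numerical Integrators

The construction estimates the moments of the true increment and then draws an increment with those moments.

A monomial $\partial^{\alpha_1}U\cdots\partial^{\alpha_n}U$, with all $\alpha_i\ne0$, has *degree* $n$ and *weight* $\sum_i|\alpha_i|$. An *atom* is an expression
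$$\partial^\gamma\big[\partial_{i_1}U\cdots\partial_{i_n}U\big],$$
of degree $n$ and weight $n+|\gamma|$. An atom can be estimated from one random position, since the outer derivative can be moved onto a kernel.

**Lemma 5.** Suppose a monomial has weight at most $w_d(s)$, or has weight at most $s(s+2)$ with $d=1$ or $s=1$. Then it is a linear combination of products of at most $s$ atoms, each product having the same degree and weight as the monomial.

For the 1st-order dynamics, put $v=0$, $\Lambda_h=h^{1/2}I$ and $Z=\sqrt2\,W_1$. For the 2nd-order dynamics, put
$$v=(p,0),\qquad \Lambda_h=\operatorname{diag}(h^{3/2}I,\,h^{1/2}I),\qquad Z=\sqrt{2D}\Big(\int_0^1W_t\,dt,\ W_1\Big).$$
In both cases $Z$ is a nondegenerate Gaussian vector. Define $\|\beta\|$ by $(\Lambda_hz)^\beta=h^{\|\beta\|/2}z^\beta$. For $1\le\|\beta\|\le2K+1$ and $k\le K$, let
$$a_{\beta,k}=\frac1{k!}(\partial_t+\mathcal L_z)^k(z-x-tv)^\beta\Big|_{t=0,\,z=x}.$$
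Appendix C shows that Lemma 5 applies to every $a_{\beta,k}$. Fix a representation of each by products of atoms, using the obvious one for $a_{e_i,1}=(F-v)_i$.

Set $r=h^{1/(12K)}$ and $J=12K(K+1)+2K$, and let $Y$ be uniform on $[-1,1]^d$. Choose polynomials $q_\gamma$, for $|\gamma|\le2K$, and bounded functions $\pi_\beta$ such that
$$\mathbb E[q_\gamma(Y)Y^{\gamma'}]=\gamma!\,\mathbf 1_{\gamma=\gamma'}\quad(|\gamma'|\le J),\qquad 
\mathbb E[\pi_\beta(Z)Z^{\beta'}]=\mathbf 1_{\beta=\beta'}\quad(0\le\|\beta'\|\le2K+1).$$
Both exist because monomials are linearly independent on a ball. One step consists of the following operations.

1. Draw independent copies $Y_1,\dots,Y_s$ of $Y$ and independent uniform indices $j_1,\dots,j_K$. Evaluate $G_{il}=\nabla U_{j_l}(\theta+rY_i)$.

2. Form $\hat a_{\beta,k}$ as follows. In each product, replace the $i$th atom $\partial^\gamma[\cdots]$ by $r^{-|\gamma|}q_\gamma(Y_i)$ times the corresponding components of the vectors $G_{il}$. Use a different $l$ for every gradient factor in the whole product. Put
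$$\hat c_\beta=\sum_{\|\beta\|/2<k\le K}\hat a_{\beta,k}\,h^{k-\|\beta\|/2}.$$

3. Let $\Gamma=1+|p|+\max_{i,l}|G_{il}|$. If $\Gamma\le1/r$, draw $Z'$ with density $1+\sum_\beta\hat c_\beta\pi_\beta$ relative to the law of $Z$, and return $x+hv+\Lambda_hZ'$.

4. Otherwise return $x+h\hat F+\Lambda_hZ$, where $\hat F$ is $F$ with $\nabla U(\theta)$ replaced by $q_0(Y_1)G_{11}$.

For $s=1$, the term that a splitting scheme misses at order three is $\nabla^2U\,\nabla U$. Here it is recovered as the combination of atoms $\frac12\nabla|\nabla U|^2$.

## 5 Conclusion

The order of an SG-MCMC integrator is limited by the number of independent data blocks and by $w_d(s)$. Up to absolute constants, both limits are attained. Outside the two exact cases, the optimal constant is not determined here.

The barriers concern local weak order, for one-step methods with a hard budget per step. They do not bound the accuracy of the invariant measure, which can be higher. The error constants of the construction depend on $d$ and $K$ and have not been optimized, and no empirical advantage is claimed.

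# Supplementary Material

## A The Proof of Theorem 1

### A.1 The bound (a)

Take $N>m$ and $U_j=|\theta|^2/2-\sigma_j\theta_1$, with independent uniform signs $\sigma_j$. For a fixed random seed, the integrator is a decision tree that reads at most $m$ signs. Hence $P_hf(x)$ is a polynomial of degree at most $m$ in the signs, and
$$\mathbb E_\sigma[\sigma_1\cdots\sigma_{m+1}P_hf(x)]=0.$$

On the other hand, $\mathcal L=\mathcal L_*+\bar\sigma\,\partial$. Here $\mathcal L_*$ does not depend on the signs, $\bar\sigma$ is their average, and $\partial$ is $\partial_{\theta_1}$ or $\partial_{p_1}$. By (1),
$$\mathbb E_\sigma[\sigma_1\cdots\sigma_{m+1}e^{h\mathcal L}f(x)]=(h/N)^{m+1}\partial^{m+1}f(x)+O(h^{m+2}).$$
A compactly supported $f$ with $\partial^{m+1}f(x)\ne0$ therefore rules out order $m+1$.

### A.2 Two lemmas

For (b) and (c), all blocks equal $U$, so only the number of positions matters. We first construct a signed average over potentials that no integrator can detect.

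**Lemma 6.** Consider potentials indexed by $b\in\mathbb R^M$. Suppose the answer to a request at $y$ is determined by the orthogonal projection of $b$ onto a subspace $E_y$. Let $R$ be a polynomial that vanishes on every sum $E_{y_1}+\dots+E_{y_s}$. Let $\chi\in C_c^\infty(\mathbb R^M)$ and $\mu=R(-\nabla)\chi$. Then every integrator using $s$ positions satisfies, for bounded $f$,
$$\int P_hf(x)\,\mu(b)\,db=0 .$$

*Proof.* Fix the random seed. We prove the following claim by induction on $k$. If $E$ is a sum of $s-k$ of the subspaces, and $A(b)$ is a bounded output computed using $k$ positions, then $A\mu$ integrates to zero over every translate of $E^\perp$.

For $k=0$, the output is constant. The Fourier transform $R(-i\xi)\hat\chi(\xi)$ of $\mu$ vanishes on $E$. So the marginal of $\mu$ on $E$, which is a continuous function, is zero.

For $k\ge1$, let $y$ be the first position. Slice the translate of $E^\perp$ into translates of $(E+E_y)^\perp$. On each slice the first answer is constant, so $A$ is computed there using $k-1$ positions. The induction hypothesis and Fubini's theorem prove the claim.

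Now take $k=s$ and average over the seed. ∎

It remains to show that the true dynamics does detect this average. The next lemma reduces that question to the force-free process.

**Lemma 7.** Let $u_b=\sum_\alpha b_\alpha g_\alpha$ be a finite sum with polynomials $g_\alpha$, and let $x$ be a state with $\theta=0$. Consider potentials indexed by $(\kappa,c,b)$ that satisfy Assumption 1 locally uniformly in the parameters. Suppose that near $\theta=0$ they equal
$$\kappa|\theta|^2/2+2Dc\,\theta_1+u_b(\theta).$$
Suppose also that, for each $(\kappa,c)$, the hypotheses of Lemma 6 hold with one fixed homogeneous polynomial $R$. Let $\theta^0_t$ be the position of the process with $U=0$ started at $x$, and define
$$\ell_t=\Big(\int_0^t\partial_1g_\alpha(\theta^0_\tau)\,d\tau\Big)_\alpha .$$
If $t^{-k}\,\mathbb ER(\ell_t)$ has a nonzero limit as $t\to0$, then no integrator using $s$ positions has order $k$. This remains true when $(\kappa,c,b)$ is restricted to any neighborhood of $(1,0,0)$.

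*Proof.* Let $\varphi=\theta_1$ for the 1st-order dynamics and $\varphi=p_1+D\theta_1$ for the 2nd-order dynamics. Subtract a constant so that $\varphi(x)=0$. Then
$$\Phi_j(\kappa,c,b)=\mathcal L^je^{c\varphi}(x)$$
is a polynomial in $(\kappa,c,b)$.

Write $\mathcal L^u$ for the generator with potential $u$, and let $\partial$ be as in A.1. Direct differentiation gives
$$e^{-c\varphi}\mathcal L^Ue^{c\varphi}=\mathcal L^U+2Dc\,\partial+Dc^2-c\,\partial_1U .$$
When $\kappa=0$, the constant force $-2Dc\,e_1$ cancels the term $2Dc\,\partial$. Near $x$ we obtain
$$e^{-c\varphi}(\mathcal L^U+Dc^2)e^{c\varphi}=\mathcal L^{u_b}-c\,\partial_1u_b .$$
Raising both sides to the $k$th power and applying them to the function $1$ gives
$$\sum_{j=0}^k\binom kj(Dc^2)^{k-j}\Phi_j(0,c,b)=(\mathcal L^{u_b}-c\,\partial_1u_b)^k1\,(x).\tag{2}$$

Let $n=\deg R$, and consider the terms on the right of degree $n$ in $b$ and degree $n$ in $c$. In such a term every factor of $b$ is accompanied by $c$. So these terms are $(-c)^n$ times the degree-$n$ part of $(\mathcal L^0+\partial_1u_b)^k1(x)$.

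The Feynman–Kac moments $m_n(t,x)=\mathbb E_x(b\cdot\ell_t)^n/n!$ satisfy
$$\partial_tm_n=\mathcal L^0m_n+(\partial_1u_b)\,m_{n-1},\qquad m_n(0,\cdot)=\mathbf 1_{n=0}.$$
They are polynomials in $x$ and analytic in $t$, because $\mathcal L^0$ preserves polynomials of bounded degree. The degree-$n$ part above is therefore $\partial_t^km_n(0,x)$.

Since $R(\nabla_b)(b\cdot\ell)^n=n!\,R(\ell)$, applying $R(\nabla_b)$ to (2) at $b=0$ gives a polynomial in $c$ whose coefficient of $c^n$ is
$$(-1)^n\,\frac{d^k}{dt^k}\mathbb ER(\ell_t)\Big|_{t=0}\ne0 .$$
Hence $R(\nabla_b)\Phi_j$ is a nonzero polynomial for some $j\le k$. It is nonzero at some point $(\kappa,c,b_0)$ as close to $(1,0,0)$ as we wish.

Fix this $(\kappa,c)$. Choose $\chi$ supported near $b_0$ with $\int\chi\,R(\nabla_b)\Phi_j\,db\ne0$. Let $f$ be compactly supported and equal to $e^{c\varphi}$ near $x$. Lemma 6, (1) and integration by parts give
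$$\int(e^{h\mathcal L}f-P_hf)(x)\,\mu(b)\,db=\sum_{i=0}^k\frac{h^i}{i!}\int\chi\,R(\nabla_b)\Phi_i\,db+O(h^{k+1}).$$
The right side is not $O(h^{k+1})$. The potentials in the support of $\mu$ share their bounds $M_i$, so the integrator does not have order $k$. ∎

### A.3 The bound (b)

Let $g_\alpha=\theta_1\theta^\alpha$ for $|\alpha|\le2|\alpha(2s)|$. Take a smooth compactly supported cutoff $\omega$ equal to $1$ near the origin, and set
$$U=\kappa|\theta|^2/2+\omega(\theta)\big(2Dc\,\theta_1+u_b(\theta)\big).$$
This potential is strongly convex for parameters near $(1,0,0)$.

A request at $y$ is determined by the value and gradient of $\sum_\alpha b_\alpha\theta^\alpha$ at $y$. Thus $E_y$ consists of the vectors $\xi_\alpha=(a+z\cdot\nabla)y^\alpha$, with $a\in\mathbb R$ and $z\in\mathbb R^d$. Define
$$Q(\xi)=\det\big(\xi_{\alpha(i)+\alpha(j)}\big)_{0\le i,j\le2s},\qquad R=Q^2 .$$
For $\xi\in E_y$, the matrix equals $AB^T+BA^T$, where $A=(y^{\alpha(i)})_i$ and $B=(a/2+z\cdot\nabla)A$. Its rank is at most two, so $R$ vanishes on every sum of $s$ such subspaces. Moreover $Q\not\equiv0$, because at the moments of a Gaussian law it is a positive Gram determinant.

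Start at $x=0$. As $t\to0$, the path $(t^{-\nu}\theta^0_{t\tau})_{0\le\tau\le1}$ converges in law to a path $\zeta$, and all moments of its supremum stay bounded. For the 1st-order dynamics, $\nu=1/2$ and $\zeta=\sqrt2\,W$. For the 2nd-order dynamics, $\nu=3/2$ and $\zeta_\tau=\sqrt{2D}\int_0^\tau W$.

Every term of $Q$ has $2s+1$ factors, whose indices have total length $2w_d(2s)$. Therefore, with $k=4s+2+4\nu\,w_d(2s)$,
$$t^{-k}\,\mathbb ER(\ell_t)\to\mathbb E\,Q(\ell^*)^2,\qquad \ell^*_\alpha=(\alpha_1+1)\int_0^1\zeta_\tau^\alpha\,d\tau ,$$
where $\alpha_1$ is the first component of $\alpha$.

Suppose this limit is zero. The law of $\zeta$ has full support among continuous paths starting at the origin. Occupation measures of such paths approximate every finitely supported probability measure, together with its moments. By continuity and homogeneity, $Q$ then vanishes at
$$\Big((\alpha_1+1)\int y^\alpha\,\lambda(dy)\Big)_\alpha$$
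for every finitely supported positive measure $\lambda$. These vectors form a convex cone. The cone spans the whole space, because monomials are linearly independent, so it has nonempty interior. This contradicts $Q\not\equiv0$.

Lemma 7 now gives $K^*\le k-1$, which is (b).

### A.4 The bound (c)

Let $g_j=\theta_1^{j+1}/(j+1)$ for $0\le j\le2s$. With a one-dimensional cutoff $\omega$, set
$$U=\kappa|\theta|^2/2+\int_0^{\theta_1}\omega(\tau)\Big(2Dc+\sum_{j=0}^{2s}b_j\tau^j\Big)d\tau .$$
This is again strongly convex for parameters near $(1,0,0)$. Now $E_y$ is spanned by $(y_1^j)_j$, whose Hankel matrix has rank one. So
$$R(\xi)=\det(\xi_{i+j})_{0\le i,j\le s}$$
vanishes on every sum of $s$ such subspaces.

Start at $\theta=0$, $p=e_1$. Then $t^{-(j+1)}(\ell_t)_j\to1/(j+1)$ in every $L^q$. Hence
$$t^{-(s+1)^2}\,\mathbb ER(\ell_t)\to\det\Big(\frac1{i+j+1}\Big)_{0\le i,j\le s}>0 .$$
Lemma 7 gives $K^*\le(s+1)^2-1=s(s+2)$. ∎

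## B The Proof of Lemma 5

Define the *spread* of $\prod_i\partial^{\alpha_i}U$ as $\sum_i\|\alpha_i\|_2^2$. It is additive under multiplication. Call a monomial *balanced* if a positive multiple of some atom equals that monomial plus a combination of monomials of larger spread.

Suppose a monomial is a product of at most $s$ balanced ones. Multiplying the corresponding atoms expresses it as a multiple of a product of at most $s$ atoms, plus monomials of larger spread with the same degree and weight. There are finitely many monomials of a given degree and weight. By downward induction on the spread, it suffices to factor every monomial in the stated range into at most $s$ balanced ones.

*Weight at most $w_d(s)$.* Every power $(\partial^\alpha U)^n$ is balanced. To see this, choose a coordinate $i$ in which $\alpha$ is nonzero, and expand $\partial^{n(\alpha-e_i)}[(\partial_iU)^n]$ by the Leibniz rule. Each term has $n$ multi-indices summing to $n\alpha$, and the term $(\partial^\alpha U)^n$ occurs with a positive coefficient. By strict convexity, all other terms have larger spread.

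A monomial with $s+1$ distinct factors has weight at least $w_d(s+1)>w_d(s)$. So our monomial is a product of at most $s$ powers.

*The case $d=1$.* A monomial involving only two consecutive derivative orders uniquely minimizes the spread among monomials of its degree $n$ and weight $w$. It occurs with a positive coefficient in $\partial^{w-n}[(U')^n]$, so it is balanced.

Group the factors greedily: take the smallest remaining order $a$, together with all factors of orders $a$ and $a+1$. If this produces $s+1$ groups, the weight is at least $1+3+\dots+(2s+1)=(s+1)^2$, which is excluded.

*The case $s=1$.* Here we argue directly. A monomial of weight at most three is a single derivative, a product of first derivatives, or of the form $\partial_kU\,\partial_{ij}U$. The first two are atoms, and
$$2\,\partial_kU\,\partial_{ij}U=\partial_i[\partial_jU\,\partial_kU]+\partial_j[\partial_iU\,\partial_kU]-\partial_k[\partial_iU\,\partial_jU].\qquad∎$$

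## C The Proof of Theorem 2

**The coefficients.** Each application of $\mathcal L$ raises the degree in $U$, and the degree in $p$, by at most one.

For the 1st-order dynamics, the weight of a term of $\mathcal L^kf$ plus the number of derivatives on $f$ equals $2k$. At least one derivative falls on $f$ when $k\ge1$, so the weight is at most $2k-1$.

For the 2nd-order dynamics, each application raises the weight by at most one, so the weight is at most $k$.

Thus $a_{\beta,k}$ has degree at most $K$ in $U$ and at most $K$ in $p$. Under each hypothesis of Theorem 2, its weight lies in the range of Lemma 5. In particular, $K$ indices suffice in step 2.

**The true moments.** Let $\delta_h=X_h-x-hv$ for the exact diffusion. Integrating the equations of motion shows that $\Lambda_h^{-1}\delta_h$ is a copy of $Z$ plus an error $O(h^{1/2})$ in every $L^q$. Dynkin's formula gives
$$\mathbb E\delta_h^\beta=\sum_{k\le K}a_{\beta,k}h^k+O(h^{K+1}).$$
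For $\|\beta\|\le2K+1$, divide by $h^{\|\beta\|/2}$ and let $h\to0$. This identifies the terms with $k\le\|\beta\|/2$, and yields
$$\mathbb E\delta_h^\beta=h^{\|\beta\|/2}\,\mathbb EZ^\beta+\sum_{\|\beta\|/2<k\le K}a_{\beta,k}h^k+O(h^{K+1}).\tag{3}$$

**The estimates.** Condition on the $Y_i$. The gradient factors in a product use independent indices, so averaging over the indices replaces each factor by the full gradient.

For a product $\Psi$ of first derivatives of $U$, Taylor's formula gives
$$r^{-|\gamma|}\,\mathbb E[q_\gamma(Y)\Psi(\theta+rY)]=\partial^\gamma\Psi(\theta)+O(r^{J+1-|\gamma|})=\partial^\gamma\Psi(\theta)+O(h^{K+1}).$$
The $Y_i$ are independent, so
$$\mathbb E\hat a_{\beta,k}=a_{\beta,k}+O(h^{K+1}).\tag{4}$$

All weights are at most $2K$. Hence $|\hat a_{\beta,k}|\le Cr^{-2K}\Gamma^{2K}$ always. On the event $\mathcal G=\{\Gamma\le1/r\}$, counting powers of $1/r$ gives
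$$|\hat a_{\beta,k}|\le Cr^{-3K}=Ch^{-1/4},\qquad |\hat c_\beta|\le Ch^{1/4},\tag{5}$$
with $C$ independent of $x$ and of the model. For small $h$, the function in step 3 therefore takes values in $[0,2]$. It has mean one because $\mathbb E\pi_\beta(Z)=0$, so it is a probability density.

Assumption 1 gives $\Gamma\le C(1+|x|)$. Since $\mathbf 1_{\mathcal G^c}\le(r\Gamma)^q$ for every $q$, the event $\mathcal G^c$ contributes $O(h^{K+1})$ to every expectation in the next paragraph.

**The order.** Let $\hat\delta$ be the output minus $x+hv$. On $\mathcal G$, its conditional $\beta$th moment is $h^{\|\beta\|/2}(\mathbb EZ^\beta+\hat c_\beta)$. By (3) and (4),
$$\mathbb E\hat\delta^\beta=\mathbb E\delta_h^\beta+O(h^{K+1})\qquad(\|\beta\|\le2K+1).$$
For $\|\beta\|\ge2K+2$, the absolute $\beta$th moments of both increments are $O(h^{K+1})$. Expand $f$ around $x+hv$ to degree $2K+1$, and bound the remainder by Hölder's inequality. This gives $P_hf=e^{h\mathcal L}f+O(h^{K+1})$. ∎

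## D The Proof of Theorem 4

**Moment bounds.** Let $\eta$ be the increment of one step from $x$. By (5), its conditional mean on $\mathcal G$ is within $Ch^{7/4}$ of $h\hat F$. On $\mathcal G^c$ its conditional mean equals $h\hat F$. The Hessian of $U$ is bounded and $\mathbb Eq_0(Y)=1$, so $|\mathbb E\hat F-F|\le Cr$. Consequently, with constants independent of $x$,
$$|\mathbb E\eta-hF(x)|\le Chr,\qquad \|\eta\|_{L^q}\le C_q\big(h^{1/2}+h|x|\big).$$
For a fixed integer $q\ge1$ and small $h$, Taylor's formula and Assumption 2 give
$$P_h\mathcal V^q\le(1-qah+Ch^2)\mathcal V^q+Ch\,\mathcal V^{q-1/2}\le(1-ah/2)\mathcal V^q+Ch .$$
Thus any prescribed moment of $X_l$ is bounded uniformly in $l$ and in small $h$.

**Bias and MSE.** Let $B_j$ be the Bernoulli numbers, defined by $\sum_jB_jz^j/j!=z/(e^z-1)$, and put
$$\psi_h=\sum_{j=0}^{K-1}\frac{B_j}{j!}h^j\mathcal L^j\psi .$$
By (1) and Theorem 2,
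$$(P_h-I)\psi_h=h(\phi-\bar\phi)+O(h^{K+1}).$$
Summing along the chain gives
$$\hat\phi-\bar\phi=\frac{\psi_h(X_{L+1})-\psi_h(X_1)}{Lh}-\frac1{Lh}\sum_{l=1}^L\varepsilon_l+\mathcal R,$$
where $\varepsilon_l=\psi_h(X_{l+1})-P_h\psi_h(X_l)$. The moment bounds give $\|\mathcal R\|_{L^2}\le Ch^K$ and bound $\psi_h(X_l)$ in $L^2$. The $\varepsilon_l$ are martingale differences, and the bound on $\eta$ gives $\mathbb E\varepsilon_l^2\le Ch$.

Taking expectations proves the bias bound. Taking second moments, and using $Lh\ge1$, proves the MSE bound. ∎
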